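# THE COST OF MEMORY IN THE MASKING PROBLEM FOR BOUNDED STATIONARY SIGNALS OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct one stationary noise of power O(m²/δ) which hides every centered, stationary, m-dependent signal of amplitude at most 1, to within δ in total variation, however long it is observed. For fixed δ<1 and large m this power is optimal up to a factor of order (log log m)³. If finite dependence is replaced by a positive mixing rate, however fast, no stationary noise of finite power hides the class. For one known ergodic signal whose covariances tend to zero, we find the exact limit of the maximum classification error as the observation length grows.

## I. Introduction

An observer receives d consecutive terms of a real sequence and must decide whether they came from X+M or from M alone. The prior probabilities are α and 1−α, with 0<α<1. The *signal* X and the *mask* M are independent and strictly stationary, and the observer knows both laws. Jones [1, Example 2] asked which mask of bounded mean and variance makes the error largest. Adding a constant to M changes nothing, so we center all masks and call $EM_0^2$ the *power*.

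Let δ(X,M) be the total variation distance between the laws of the entire sequences X+M and M. For every d the error is at least min(α,1−α)(1−δ(X,M)). For α=½ it decreases to (1−δ(X,M))/2 as d→∞. If the designer knows only that X lies in a class $\mathcal X$, the quantity of interest is

$$\delta(\mathcal X,K)=\inf_{EM_0^2\le K}\ \sup_{X\in\mathcal X}\delta(X,M).$$

Nothing is gained in the limit by letting the mask depend on d. Stationary masks of growing length and power at most K have a subsequence converging in finite-dimensional distributions, and total variation is weakly lower semicontinuous.

We consider three classes.

**Example 1. Finite Memory**

Let $\mathcal D_m$, m≥1, consist of all centered stationary signals with $|X_0|\le1$ for which $(X_i)_{i\le0}$ is independent of $(X_i)_{i>m}$. Our main result is that, for fixed 0<δ<1 and large m, the least power K with $\delta(\mathcal D_m,K)\le\delta$ satisfies

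$$c(\delta)\,\frac{m^2}{(\log\log m)^3}\ \le\ K\ \le\ \frac{Cm^2}{\delta}.$$

We do not close the gap between these bounds.

**Example 2. Fading Memory**

Let ψ(n) be the supremum of $|P(A\cap B)/(P(A)P(B))-1|$ over non-null events A determined by $(X_i)_{i\le0}$ and B determined by $(X_i)_{i\ge n}$. For a nonincreasing sequence $\psi_0\ge0$, let $\mathcal M(\psi_0)$ consist of the centered stationary signals with $|X_0|\le1$ and $\psi\le\psi_0$. We prove that $\delta(\mathcal M(\psi_0),K)<1$ for some finite K if and only if $\psi_0$ is eventually zero.

**Example 3. A Known Signal**

This is the question as posed in [1]. We solve it in the limit d→∞, for every prior and positive power, when X is ergodic and its covariances tend to zero. Within $\mathcal D_m$, for fixed m and large K, knowing only the covariances is then shown to be as good, to first order, as knowing the law.

According to [1], Fishman and Jones treated the case of normal X and M. Tandra and Sahai [2] showed that uncertainty about the noise can prevent detection at every sample size. The closest work we know is that of Sobers et al. [3], who hide independent Gaussian symbols from the optimal detector with Gaussian noise of random power. The distribution of that power is studied further in [4]. Such masks fail even for independent random signs, since the limiting empirical distribution of M is normal and that of X+M is not. To hide $\mathcal D_m$ we randomize the joint cumulants of all orders. The main difficulty is to do so at small power while still having a probability distribution. As in [3], our masks are not ergodic. This is unavoidable, since otherwise the empirical power would reveal the signal.

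In Section II we prove a positivity principle, and in Section III we use it to build the mask. Section IV contains the negative results for Examples 1 and 2. Section V treats Example 3. The letter C denotes absolute constants, which may change from line to line.

## II. Prescribed Cumulants and a Positivity Principle

We begin with a standard induction from the theory of the local lemma and cluster expansions [5], [6].

**Lemma 1.** Let $Z_j$ be complex numbers with $Z_j=1$ for j≤0 and

$$|Z_j-Z_{j-1}|\le\sum_{n\ge1}6^{-n}\max(|Z_{j-n}|,|Z_{j-n-1}|).$$

Then every $Z_j$ is nonzero and $|Z_j/Z_{j-1}-1|\le\frac12$.

**Proof.** By induction the maximum is at most $2^n|Z_{j-1}|$, and $\sum_{n\ge1}3^{-n}=\frac12$. ∎

Fix r>0 and m≥1. The sites bm,…,bm+m−1 form *block* b. For a polynomial f in complex variables $z_i$, put

$$[f]=\sup_{z,z'}\Big(\sum_i|f(z)-f(z^{(i)})|^2\Big)^{1/2}.$$

Here all coordinates of z and z′ have modulus at most r, and $z^{(i)}$ is z with $z_i$ replaced by $z_i'$.

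**Lemma 2.** There is an absolute constant $0<\varepsilon_0\le\frac12$ with the following property. Let $f_{b,k}$, k≥2, be finitely many polynomials, where $f_{b,k}$ depends only on blocks b,…,b+k and $[f_{b,k}]\le\varepsilon_0^k$. If the $\zeta_i$ are independent and $|\zeta_i|\le r$, then

$$E\exp\sum f_{b,k}(\zeta)\ne0.$$

**Proof.** We use two published inequalities for functions of independent variables.

(a) [7, Theorem 6.7] Let F be real, and let $F_i$ be its infimum over the i'th variable. If $\sum_i(F-F_i)^2\le v$, then $P(F-EF>t)\le e^{-t^2/2v}$.

(b) (Finner [8]) Suppose that, for each variable, the sum of $1/q_a$ over the functions $Y_a$ depending on it is at most 1. Then $E\prod|Y_a|\le\prod\|Y_a\|_{q_a}$.

Applying (a) to ±Re f and ±Im f gives $P(|f-Ef|>t)\le4\exp(-t^2/4[f]^2)$. Since $|e^x-1|\le|x|e^{|x|}$, it follows that

$$\|e^{f-Ef}-1\|_q\le C\sqrt q\,[f]\qquad\text{when }q\ge1,\ q[f]^2\le1.$$

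Put $Y_{b,k}=\exp(f_{b,k}-Ef_{b,k})-1$ and give it the exponent $4^k$. As $\sum_{k\ge2}(k+1)4^{-k}<1$, (b) gives, for any set A of indices,

$$E\prod_A|Y_{b,k}|\le\prod_A C(2\varepsilon_0)^k.$$

We may assume that all b are positive. Associate the interval [b,b+k] with (b,k), and let $Z_j=E\prod_{b+k\le j}(1+Y_{b,k})$. Expand the product, and group the intervals in each term into components connected by overlap. Different components are independent. Separating the component that contains j, we get

$$Z_j-Z_{j-1}=\sum_{n\ge1}w_{j,n}Z_{j-n},$$

where $w_{j,n}$ is the sum of $E\prod_AY_{b,k}$ over connected A with union [j−n+1,j]. Each such A has $\sum_A(k+1)\ge n$. Hence

$$|w_{j,n}|\le12^{-n}\prod_{k\ge2}\big(1+12^{k+1}C(2\varepsilon_0)^k\big)^n\le6^{-n}$$

if $\varepsilon_0$ is small. Lemma 1 completes the proof. ∎

Let $\mathcal W_k$ be the set of *words* $w=(w_1,\dots,w_k)$ of nonnegative integers such that

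$$w_1=0,\qquad \lfloor w_{l+1}/m\rfloor-\lfloor w_l/m\rfloor\in\{0,1\}.$$

There are $N_k=(2m)^{k-1}$ of them. Given real coefficients $\lambda_w$ for all words of length k≥2, define

$$Q^\lambda_{b,k}(z)=\sum_{s=bm}^{bm+m-1}\ \sum_{w\in\mathcal W_k}\lambda_w\,z_{s+w_1}\cdots z_{s+w_k},\qquad H_\lambda=\sum_{k\ge2}\sum_{b\in\mathbb Z}Q^\lambda_{b,k}.$$

The polynomial $Q^\lambda_{b,k}$ depends only on blocks b,…,b+k, and $H_\lambda$ is invariant under every shift of the sites. For finitely supported real t we write $\varphi_Y(t)=E\exp(\mathrm i\sum t_iY_i)$.

**Theorem 1.** For each r>0 there is an i.i.d. sequence W, with $\varphi_W(t)=0$ unless all $|t_i|\le r$, having the following property. If

$$[Q^\lambda_{0,k}]\le(\varepsilon_0/2)^k\quad\text{for all }k\ge2,\tag{1}$$

then $\varphi_W(t)\exp H_\lambda(\mathrm it)$, taken to be zero where $\varphi_W$ is zero, is the characteristic function of a centered stationary sequence of power at most $C/r^2$.

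**Proof.** Let $p_0$ be the convolution of $\frac12e^{-|x|}$ with the density proportional to $(\sin(x/4)/x)^4$. It is even, it lies between two positive multiples of $(1+|x|)^{-4}$, and its characteristic function vanishes outside [−1,1].

Choose a Schwartz function u whose Fourier transform is 1 on [−1,1]. Then $p_0^{(a+1)}=p_0^{(a)}*u'$. Also $p_0*|u'|\le Cp_0$, because $p_0(x-y)\le Cp_0(x)(1+|y|)^4$. By induction $|p_0^{(a)}|\le C^ap_0$. Rescaling gives an even density p, of variance at most $C/r^2$ and with characteristic function supported in [−r/3,r/3], such that

$$|p^{(a)}|\le(r/3)^ap\qquad(a\ge0).\tag{2}$$

Let each $W_i$ have density p.

Fix a window of d sites and set $z_i=0$ outside it. Changing one coordinate at a time shows that $|Q^\lambda_{b,k}|\le d(\varepsilon_0/2)^k$ on the closed polydisc of radius r. For each k, at most d+k+1 values of b contribute. Thus $H_\lambda$ converges uniformly there.

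Write $\exp H_\lambda(z)=\sum_\nu c_\nu z^\nu$. The coefficients are real, and $|c_\nu|r^{|\nu|}$ is bounded. By (2), the series

$$q(y)=\sum_\nu c_\nu(-\partial)^\nu\prod_ip(y_i)$$

converges absolutely and is dominated by a multiple of $\prod p(y_i)$. Its Fourier transform is $\varphi_W(t)\exp H_\lambda(\mathrm it)$. We must show that q≥0.

Fix y and put $\mu_{i,a}=(-1)^ap^{(a)}(y_i)/p(y_i)$. Let $\zeta_i=re^{\mathrm i\theta_i}$, where the angles are independent with densities

$$\frac1{2\pi}\Big(1+2\sum_{a\ge1}\mu_{i,a}r^{-a}\cos a\theta\Big).$$

These are nonnegative by (2), and $E\zeta_i^a=\mu_{i,a}$. Approximating $\exp H_\lambda$ uniformly by polynomials, we obtain

$$q(y)=G(1)\prod_ip(y_i),\qquad G(\tau)=E\exp(\tau H_\lambda(\zeta)).$$

If $H_\lambda$ is truncated at a finite degree, Lemma 2 shows that the resulting G has no zero in |τ|<2. Since G(0)=1, Hurwitz's theorem gives the same conclusion without truncation. But G is real on the real axis, so G(1)>0.

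Thus q is a probability density. Its characteristic function shows that these densities are consistent, shift invariant and centered. The variance is $\operatorname{Var}W_0+2\lambda_{(0,0)}$. Changing one coordinate from 0 to r gives $|\lambda_{(0,0)}|r^2\le[Q^\lambda_{0,2}]\le1$, which proves the bound on the power. ∎

Denote the law in Theorem 1 by $\mathsf P_\lambda$. Note that (1) controls only the fluctuations of the polynomials. Their maximum modulus may grow with m, and this freedom allows the power m² below.

## III. One Mask for All Signals of Memory m

**Lemma 3.** For each $X\in\mathcal D_m$ there are real coefficients $a=(a_w)$, with $|a_w|\le80^k$ on $\mathcal W_k$, such that

$$\varphi_X(t)=\exp H_a(\mathrm it)\qquad\text{whenever all }|t_i|<1/(160m).$$

This is a cumulant estimate of a classical kind (compare Heinrich [9]). A proof is given in the appendix. It shows that adding X merely translates λ by a. We therefore need a distribution for λ which respects (1) and is nearly invariant under these translations.

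**Lemma 4.** Let $\|\cdot\|$ be a seminorm on $R^N$, and let A>0 satisfy $E\|g\|\le A$ for a standard normal vector g. There is a probability density supported in $\{\|x\|\le2A\}$ whose total variation distance from its translate by any v is at most $2|v|_2$.

**Proof.** Multiply the standard normal density by $(1-\|x\|/2A)_+$ and normalize, obtaining π. The normalizing integral is at least ½. For v≠0,

$$A\ge\|E(g\operatorname{sign}\langle g,v\rangle)\|=\sqrt{2/\pi}\,\|v\|/|v|_2,$$

so $\|v\|\le2A|v|_2$. The product rule gives $\int|\partial_v\pi|\le4|v|_2$. Integrate along the translation. ∎

**Theorem 2.** For every m≥1 and 0<δ<1 there is a stationary mask M of power at most $Cm^2/\delta$ such that δ(X,M)≤δ for all $X\in\mathcal D_m$.

**Proof.** We first estimate $[Q]$ for $Q=Q^g_{0,k}$, when the coefficients $g_w$ are independent and standard normal. At most n=(k+1)m variables occur. We have $[Q]=\sup|F|$, where

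$$F(z,z',u)=\sum_iu_i\big(Q(z)-Q(z^{(i)})\big),\qquad u\in\mathbb C^n,\ |u|_2\le1.$$

The coefficient of $g_w$ in F has modulus at most

$$2r^k\sum_{l=1}^k\sum_{s=0}^{m-1}|u_{s+w_l}|\le2kr^k\sqrt m.$$

Hence $E|F|^2\le4k^2r^{2k}mN_k$.

By the maximum principle we may take all $|z_i|=|z_i'|=r$. Round their arguments to multiples of 2π/(8k). Along the straight line in the arguments which performs this rounding in unit time, F is an exponential sum with frequencies of modulus at most π/8. By Bernstein's inequality it changes by at most $(\pi/8)\sup|F|$. Thus rounding loses at most a factor 2 in the supremum. Restricting u to a ½-net of $5^{2n}$ points loses at most another factor 2.

Only $(40k)^{2n}$ Gaussian variables remain. The usual bound for their maximum gives

$$E[Q^g_{0,k}]\le A_k:=Ck^2mr^k\sqrt{N_k}.$$

Independently for each k, draw a vector from the density of Lemma 4 for the seminorm $x\mapsto[Q^x_{0,k}]$ with $A=A_k$. Multiply it by

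$$\sigma_k=2^{k+1}80^k\sqrt{N_k}/\delta.$$

This defines a random λ, whose law we call Π. Let $\Pi_a$ be the law of λ+a. For the coefficients a of any $X\in\mathcal D_m$,

$$\mathrm{TV}(\Pi,\Pi_a)\le\sum_{k\ge2}2\cdot80^k\sqrt{N_k}/\sigma_k\le\delta.$$

Since $mN_k\le(2m)^k$, there is an absolute $C_1\ge160$ such that, almost surely,

$$[Q^\lambda_{0,k}]\le2A_k\sigma_k\le(C_1mr)^k/\delta.\tag{3}$$

Choose $r=\varepsilon_0\sqrt\delta/(2C_1m)$, so that (1) holds. Let M have law $\int\mathsf P_\lambda\,d\Pi(\lambda)$. Its power is at most $C/r^2\le Cm^2/\delta$.

Suppose that λ and λ−a both satisfy (1). Adding X to a sequence with law $\mathsf P_{\lambda-a}$ gives the law $\mathsf P_\lambda$. Indeed, the characteristic functions agree by Lemma 3 when all $|t_i|\le r$, and both vanish otherwise. Consequently the laws of M and X+M both dominate

$$\int\mathsf P_\lambda\,d(\Pi\wedge\Pi_a)(\lambda),$$

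which has mass at least 1−δ. ∎

## IV. Discriminants of High Order

A function of a sequence is *local* if it depends on finitely many coordinates. We write $\overline\Phi(y)$ for the limiting average of Φ over the shifts of y. For stationary y and integrable Φ(y), it exists almost surely by the ergodic theorem.

The next lemma rests on the fact that, among very many averaged products of a few features, one is nearly determined by the others. The entropy step is the one used in correlation rounding [10].

**Lemma 5.** Let M be stationary, 0<ε<1 and $\rho,\beta_*>0$. Let $U_1,\dots,U_D$ be local functions with values in [−1,1]. Let $\mathcal S$ be a family of N subsets of {1,…,D}, and put $\Phi_T=\prod_{f\in T}U_f$.

Suppose that for each $S\in\mathcal S$ there are finitely dependent stationary signals $X^{S,\beta}$, $0\le\beta\le\beta_*$, such that for all sequences y and all $T\in\mathcal S$,

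$$E\Phi_T(y+X^{S,\beta})=E\Phi_T(y+X^{S,0})+\beta\,1_{\{T=S\}}R_S(y).\tag{4}$$

Suppose also that $P(\overline{R_S}(M)\ge\rho)\ge1-\varepsilon$ for each S, and that

$$N\rho^2\ge32D/(\varepsilon^3\beta_*^2).\tag{5}$$

Then $\delta(X^{S,\beta},M)\ge1-3\varepsilon$ for some S and β.

**Proof.** Put $F_T=\overline{\Phi_T}(M)$. Given M, draw independent signs $x_f$ with means $U_f(M)$. Since $F_T$ is the conditional expectation of $\Phi_T(M)$ on the invariant σ-field, we have $E(\prod_{f\in T}x_f\mid F)=F_T$.

Order $\mathcal S$ arbitrarily. The chain rule for mutual information, data processing and Pinsker's inequality give

$$D\log2\ge\sum_SI(x;F_S\mid F_{<S})\ge\tfrac12\sum_SE\big(F_S-E(F_S\mid F_{<S})\big)^2.$$

So for some S and some measurable function L we have $E(F_S-L(F_{<S}))^2\le2D/N$. Let $q=\lceil1/\varepsilon\rceil$, and let B be the set of sequences y with

$$\big|\overline{\Phi_S}(y)-L\big((\overline{\Phi_T}(y))_{T<S}\big)\big|<\beta_*\rho/2q.$$

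Chebyshev's inequality and (5) give P(M∈B)≥1−ε.

Given M, the values of $\Phi_T$ on the shifts of $M+X^{S,\beta}$ are bounded and finitely dependent. By the strong law, their limiting average equals that of their conditional means. By (4), changing β therefore changes only the average indexed by S, and does so at the rate $\overline{R_S}(M)$.

When this rate is at least ρ, at most one of the q sequences $M+X^{S,i\beta_*/q}$, 1≤i≤q, lies in B. One of them thus lies in B with probability at most 1/q+ε≤2ε. ∎

We obtain the required signals by a construction modeled on Shearer's measure [5].

**Lemma 6.** Let $(\Gamma_i)$ be i.i.d. in a standard Borel space. Let g be a function of $\Gamma_0,\dots,\Gamma_h$ with |g|≤1. Suppose that g integrates to zero over $\Gamma_0$, over $\Gamma_h$, and over any ℓ consecutive variables among $\Gamma_0,\dots,\Gamma_h$, the other variables being held fixed. Write $g_s$ for its translate to [s,s+h], and set

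$$Z_I=\sum_A\prod_{s\in A}\beta g_s.$$

The sum is over all sets A, including the empty set, whose intervals [s,s+h] are disjoint and contained in the finite interval I.

If 0≤β≤1/(4(h+1)), the $Z_I$ are the densities, relative to the i.i.d. law, of a stationary ℓ-dependent sequence with ψ(1)≤2hβ.

**Proof.** We have $Z_{[a,b]}=Z_{[a,b-1]}+\beta g_{b-h}Z_{[a,b-h-1]}$, where the last term is absent if b−h<a. Since $(1-2\beta)^{h+1}\ge\frac12$, induction shows that adding a site on the right multiplies Z by a factor in [1−2β,1+2β]. The same holds on the left. Thus Z>0.

Integrating an end site removes exactly the terms whose intervals contain it. The densities are therefore consistent, and they are clearly stationary.

An interval [s,s+h] which meets [1,ℓ] either contains it or has an endpoint in it. Integrating the sites 1,…,ℓ out of $Z_{[a,b]}$ thus leaves $Z_{[a,0]}Z_{[\ell+1,b]}$. This proves ℓ-dependence.

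Finally, $Z_{[a,b]}-Z_{[a,0]}Z_{[1,b]}$ is a sum of at most h terms $\beta g_sZ_{[a,s-1]}Z_{[s+h+1,b]}$. Each has modulus at most $2\beta Z_{[a,0]}Z_{[1,b]}$, which gives the bound on ψ(1). ∎

In both applications we use the inequality

$$\tfrac12\big(\tanh(x+b)-\tanh(x-b)\big)\ge b\,e^{-2(|x|+b)},\qquad b\ge0.\tag{6}$$

### A. Finite Memory

**Theorem 3.** For each 0<δ<1 there is c(δ)>0 such that, for all sufficiently large m,

$$\delta\big(\mathcal D_m,\ c(\delta)m^2/(\log\log m)^3\big)>\delta.$$

**Proof.** Fix 0<ε<(1−δ)/3, and put $c=e^{-4-6/\varepsilon}/6$ and

$$n=\lfloor m/8\rfloor,\quad j=\lceil8\log n\rceil,\quad k=\lceil2\log(8j)\rceil+1,\quad \sigma^2=\frac{c^2n^2}{4ek^3},\quad h=4nj.$$

Since k is of order log log m, it suffices to find, for any mask M of power at most σ², a signal in $\mathcal D_m$ with δ(X,M)≥1−3ε. We take m large enough that σ²≥n.

*The features.* For 0≤a<j, let window a be [4na+n+1, 4na+2n]. For integers 0<ω<n/2, put

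$$u_{a,\omega}(y)=\sqrt{2/n}\,\sum_{i=1}^ny_{4na+n+i}\cos(2\pi\omega i/n).$$

Bessel's inequality gives $\sum_\omega Eu_{a,\omega}(M)^2\le n\sigma^2$. Hence there is a set Ω of at least n/4 frequencies with $Eu_{a,\omega}(M)^2\le8\sigma^2$. By stationarity it does not depend on a.

Take these linear forms for ω∈Ω, together with the two end forms $y_0$ and $y_h$. For each such form $u_f$ let $U_f=\tanh(u_f/\sigma)$. A member S of $\mathcal S$ consists of both end forms and, for each window a, a set $S_a$ of k frequencies in Ω. Thus

$$D\le nj,\qquad N\ge(n/4k)^{kj}.$$

*The signals.* Fix S, and list $S_a$ as $\omega_{a,1},\dots,\omega_{a,k}$. Let $\Gamma_s$ consist of the following independent items:

- a fair sign $\xi_s$;
- a mark, present with probability 1/n;
- a type, uniform on {0,…,j−1};
- k uniform phases $\phi_{s,1},\dots,\phi_{s,k}$.

If there is no mark in [i−2n+1,i], put $V_i=0$. Otherwise let s be the last such mark, let a be its type, and put

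$$V_i=\frac1k\sum_{l=1}^k\cos\big(2\pi\omega_{a,l}(i-s)/n+\phi_{s,l}\big).$$

The signal is $X_i=(V_i+\xi_i)/2$.

Call window a *good* if it contains no mark, the preceding n sites contain a mark, and the last of these has type a. These events are independent. Each has probability

$$j^{-1}(1-1/n)^n\big(1-(1-1/n)^n\big)\ge1/(8j).$$

On a good window, orthogonality gives $u_{a,\omega}(V)=0$ for $\omega\notin S_a$, and

$$u_{a,\omega_{a,l}}(V)=k^{-1}\sqrt{n/2}\,\cos\phi'_{a,l}.$$

The $\phi'_{a,l}$ are the phases referred to the start of the window. Given the marks and types, they are independent and uniform. Define

$$g=\xi_0\,\xi_h\prod_{a=0}^{j-1}\Big(1_{\{a\text{ good}\}}\prod_{l=1}^k\operatorname{sign}\cos\phi'_{a,l}\Big).$$

The factor with index a has mean zero and depends only on the sites [4na+1,4na+2n]. Any 6n consecutive sites of [0,h] contain one of these intervals. So Lemma 6 applies with ℓ=6n and $\beta_*=1/(4(h+1))$.

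Let $X^{S,\beta}$ be X under the perturbed law. It is stationary, 8n-dependent and bounded by 1. It is centered, because the law of any 2n consecutive $\Gamma_i$ is unperturbed. Hence it belongs to $\mathcal D_m$.

*The response.* The variable $\Phi_T(y+X)$ depends on Γ only through the sites [−2n+1,h], and involves no $\xi_s$ with s<0. Every term of $Z_{[-2n+1,h]}$ containing some $g_s$ with s<0 therefore contributes zero to its expectation. Writing $E_0$ for the i.i.d. law, we get

$$E\Phi_T(y+X^{S,\beta})=E_0\Phi_T(y+X)+\beta E_0\big(g\,\Phi_T(y+X)\big).$$

If T≠S, some $\omega_{a,l}$ is missing from $T_a$. The mark which governs a good window a affects no other window and neither end site. Adding π to its l'th phase thus reverses g and leaves $\Phi_T$ unchanged. This proves (4).

For T=S, condition on all windows being good. Each of the kj+2 forms in S can be written

$$u_f(y+X)=x_f+\epsilon_fb_f.$$

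The $\epsilon_f$ are independent fair signs with product g, and are independent of all the $x_f$ and $b_f$. At the ends $b_f=\frac12$. Otherwise $b_f=(2k)^{-1}\sqrt{n/2}\,|\cos\phi'_{a,l}|$. In all cases $b_f\le\sigma$ and $E|x_f|\le|u_f(y)|+1$.

Average over the signs, and apply (6) and Jensen's inequality. As $E\log|\cos\phi'_{a,l}|=-\log2$, we find

$$R_S(y)\ge(8j)^{-j}\Big(\frac1{2\sigma}\Big)^2\Big(\frac{\sqrt n}{6k\sigma}\Big)^{kj}\exp\Big(-\sum_{f\in S}\big(4+2|u_f(y)|/\sigma\big)\Big).$$

Now $E|u_f(M)|\le3\sigma$. By Markov's inequality, with probability at least 1−ε, the time average along M of the last sum is at most (kj+2)(4+6/ε). On that event Jensen's inequality gives

$$\overline{R_S}(M)\ge\rho:=(8j)^{-j}(c/\sigma)^2\big(c\sqrt n/(k\sigma)\big)^{kj}.$$

By the choice of σ, k and j,

$$N\rho^2\ge c^4\sigma^{-4}\big(e^k/(8j)^2\big)^j\ge c^4n^{-4}e^j\ge c^4n^4.$$

The right side of (5) is $O(n^3j^3)$ for fixed ε. Lemma 5 therefore applies when m is large. ∎

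### B. Fading Memory

**Theorem 4.** If $\psi_0(m+1)=0$ for some m≥1, then $\delta(\mathcal M(\psi_0),K)\le Cm^2/K$ for all K>0. If $\psi_0(n)>0$ for every n, then $\delta(\mathcal M(\psi_0),K)=1$ for every finite K. The latter remains true if the class is restricted to uncorrelated signals with values ±1.

**Proof.** In the first case $\mathcal M(\psi_0)\subset\mathcal D_m$, and Theorem 2 applies.

In the second case let M have power at most K, and fix 0<ε<1. Put $\theta=\exp(-2-2\sqrt K/\varepsilon)$, and choose an integer $\ell\ge2/\theta^2$. For k≥3, use the features $U_i(y)=\tanh y_i$, 0≤i<kℓ. Let $\mathcal S$ consist of the sets $\{0=i_1<\dots<i_k\}$ with successive gaps at most ℓ. Thus D=kℓ and $N=\ell^{k-1}$.

Apply Lemma 6 to independent fair signs, with

$$g=\prod_{i\in S}\Gamma_i,\qquad\beta_*=\min(1,\psi_0(\ell))/(4k\ell).$$

Let $X^{S,\beta}$ be the resulting sequence of signs. Its mixing coefficients are at most $\psi_0(\ell)$ and vanish beyond lag ℓ.

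A nonempty product of distinct coordinates has mean zero unless its index set is a union of translates of S. The signal is therefore centered and uncorrelated, and belongs to $\mathcal M(\psi_0)$. Expanding $\Phi_T(y+X)$ in such products also gives (4), with

$$R_S(y)=\prod_{i\in S}\tfrac12\big(\tanh(y_i+1)-\tanh(y_i-1)\big).$$

With probability at least 1−ε, the time average of $|M_i|$ is at most $\sqrt K/\varepsilon$. By (6) and Jensen's inequality we may take $\rho=\theta^k$. Then $N\rho^2\ge2^k/\ell$, whereas the right side of (5) is a fixed multiple of $k^3$. For large k, Lemma 5 gives a signal with δ(X,M)≥1−3ε. Let ε→0. ∎

The usual α-, β- and φ-mixing coefficients are at most ψ, and vanish exactly when ψ does. Theorem 4 therefore holds for each of them as well.

## V. Application: Signals of Known Law or Known Covariance

### A. Known Law

Let X be stationary and ergodic, with mean μ, variance 0<P<∞, and covariances tending to zero. It need not be bounded. Put γ=α/(1−α) and $s_N=1+\gamma+\dots+\gamma^{N-1}$. For N≥1, let $J_N$ take the value j with probability $\gamma^j/s_N$, 0≤j<N. Define

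$$K_N=P\,EJ_N+\mu^2\operatorname{Var}J_N,\qquad e_N=(1-\alpha)(1-1/s_N).$$

Let $\mathcal E(K)$ be the supremum of $\sum p_Ne_N$ over finitely supported probability vectors with $\sum p_NK_N\le K$.

**Theorem 5.** For such a signal and any K>0, the supremum of the Bayes error over masks of power at most K tends to $\mathcal E(K)$ as d→∞.

**Proof.** Add together $J_N$ independent copies of X and subtract $\mu EJ_N$. (Random sums are used as background noise, for a different purpose, in [11], following Ruzsa and Székely.) This mask has power $K_N$, and adding X replaces $J_N$ by $J_N+1$. Even an observer told the number of copies has error

$$\sum_j\min\big(\alpha\Pr(J_N+1=j),\,(1-\alpha)\Pr(J_N=j)\big)=e_N.$$

The Bayes error is concave under mixtures [1, Lemma 1]. Hence the supremum is at least $\mathcal E(K)$ for every d.

The function $\mathcal E$ is concave and nondecreasing. For the converse it is therefore enough to bound the limiting error by Λ(K) for each affine majorant of positive slope,

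$$\Lambda(x)=(1-\alpha)\big(1-(b-x)/V\big),\qquad V>0.$$

The inequalities $\Lambda(K_N)\ge e_N$ say that $s_N(b-K_N)\le V$.

On the half-plane of points z=(u,t) with t≥0, put $c(z)=u^2+t$, v=(μ,P), and

$$f(z)=\max_{N\ge0}\sum_{j=0}^{N-1}\gamma^j\big(b-c(z+jv)\big).$$

Terms with jP>b are negative, so only boundedly many N matter. Thus f is continuous and has compact support. Since $Ec(z+J_Nv)\ge K_N$, we have 0≤f≤V. The definition also gives

$$f(z)-\gamma f(z+v)\ge b-c(z).\tag{7}$$

Let Z(y) be the sample mean and sample variance (with divisor d) of d observations. Then $Ec(Z(M))\le K$. Moreover Z(X+M)−Z(M)→v in probability, uniformly over masks of power at most K. Indeed Z(X)→v by ergodicity, and the remaining cross term has second moment at most

$$\frac{4K}d\sum_{|i|<d}|\operatorname{Cov}(X_0,X_i)|\longrightarrow0.$$

By (7) and uniform continuity,

$$Ef(Z(M))-\gamma Ef(Z(X+M))\ge b-K-o(1).$$

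The test which decides "M alone" with probability f(Z)/V therefore has error at most Λ(K)+o(1). ∎

**Corollary 1.** If in addition μ=0, every mask of power at most K satisfies δ(X,M)≥P/(2K+P).

**Proof.** Take α=½. Then $K_N=P(N-1)/2$ and $1-2e_N=1/N=P/(2K_N+P)$. The function P/(2x+P) is convex and decreasing. ∎

### B. Known Covariance

**Corollary 2.** Fix m and a signal in $\mathcal D_m$ of variance P>0. Let $\mathcal X$ consist of all signals in $\mathcal D_m$ with the same covariance sequence. Then, as K→∞,

$$\delta(\mathcal X,K)=\frac P{2K}+O(K^{-6/5}),$$

where the implied constant depends only on m.

**Proof.** Corollary 1 gives the lower bound.

For the upper bound, repeat the construction of Theorem 2 with η in place of δ, using only the degrees k≥3. By (3) we may now take $r=\varepsilon_0\eta^{1/3}/(2C_1m)$. The power is then at most $Cm^2\eta^{-2/3}$.

Put $K'=K-Cm^2\eta^{-2/3}$. Add an independent sequence $\sqrt T\,G$, where G is centered Gaussian with the given covariances and T is independent and uniform on [0,2K′/P]. The total power is at most K.

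The quadratic part of $\log\varphi_X$ is $\log\varphi_G$. So adding $X\in\mathcal X$ translates T by 1, and translates λ by the coefficients of a of degree at least 3. The last step of the proof of Theorem 2 gives

$$\delta(X,M)\le P/(2K')+\eta.$$

Take $\eta=K^{-6/5}$. ∎

## Appendix

We prove Lemma 3. Near the origin,

$$\log E\exp\sum z_iX_i=\sum_{|\nu|\ge2}\kappa_\nu z^\nu/\nu!,$$

where $\kappa_\nu$ is the joint cumulant in which $X_i$ occurs $\nu_i$ times. By stationarity it suffices to consider ν whose first occupied site is 0. Put k=|ν|, and let $k_b$ be the sum of the $\nu_i$ over block b.

If an empty block separates two occupied blocks, the variables split into two independent groups and $\kappa_\nu=0$. We may therefore assume that the occupied blocks are 0,…,J−1, with J≤k.

List the sites, with multiplicity, as $i_1,\dots,i_k$. Give each a complex variable $x_l$, with $|x_l|\le1/(7k_b)$ when $i_l$ lies in block b. Put

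$$Y_{b+1}=\exp\Big(\sum_{l:\ i_l\text{ in block }b}x_lX_{i_l}\Big)-1,\qquad Z_j=E\prod_{b\le j}(1+Y_b).$$

The sequence $(Y_b)$ is 1-dependent, and $|Y_b|\le e^{1/7}-1<1/6$. Expanding the product and separating the last run of consecutive factors gives

$$Z_j-Z_{j-1}=\sum_{n=1}^jE(Y_{j-n+1}\cdots Y_j)\,Z_{j-n-1}.$$

By Lemma 1, $\log Z_J=\sum_{j\le J}\log(Z_j/Z_{j-1})$ is holomorphic on this polydisc and has modulus at most k. The coefficient of $x_1\cdots x_k$ in it is $\kappa_\nu$. Cauchy's inequality yields

$$|\kappa_\nu|\le k\prod_b(7k_b)^{k_b}\le k(7e)^k\prod_bk_b!.$$

The number of words in $\mathcal W_k$ whose letters have multiplicities ν is

$$\frac{\nu_0}{k_0}\cdot\frac{\prod_bk_b!}{\nu!}\ \ge\ \frac{\prod_bk_b!}{k\,\nu!}.$$

Divide $\kappa_\nu/\nu!$ equally among these words. The resulting coefficients satisfy $|a_w|\le k^2(7e)^k\le80^k$, and $H_a$ is the cumulant series.

Since $N_k=(2m)^{k-1}$, this series converges absolutely on any finite window when all $|z_i|<1/(160m)$. The function $E\exp\sum z_iX_i$ is entire and agrees with $\exp H_a(z)$ near the origin. The two therefore agree throughout that polydisc. ∎
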